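\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rad}{Rad}

\title{Minimax Rates for Decision-Dependent Risk Minimization\\ in Geometrically Decaying Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
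\maketitle

\begin{abstract}
We study the minimization of a strongly convex decision-dependent risk in dimension $d$ when the data distribution relaxes geometrically, with mixing time $\tau$, toward the distribution induced by the current decision. Ray, Drusvyatskiy, Fazel and Ratliff reach squared error $\eps$ from loss evaluations in $\tilde O(\tau d^2\eps^{-2})$ steps, by letting the environment mix before each evaluation. We prove that under their assumptions the optimal number of steps is
\[
\Theta\big(d^2\eps^{-3/2}+\tau^{2/3}d^{4/3}\eps^{-1/2}\big)
\]
if the decay rate is known. If only an upper bound on the rate is known, the optimal number has exactly one more term, $\tau^{4/5}\eps^{-3/10}$. In a slow environment the optimum can therefore be found in a vanishing fraction of one mixing time. These bounds follow from a formula for the minimax error that has no logarithmic factors and holds for every dimension, mixing time, horizon, number of observations, and order of smoothness. We obtain the corresponding formula for a gradient oracle as well.
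\end{abstract}

\section{Introduction}

A price or a prediction rule changes the behavior of the people who face it, and the change is seldom immediate. Drivers, for example, may need months to adjust to a new parking rate. An institution that cares about the long-run effect of its decision must then learn from data that show only part of that effect.

\citet{ray} model this situation by a geometric process. At each step a fraction $1-\lambda$ of the population adapts to the decision in force, so the environment mixes in about $\tau=1/(1-\lambda)$ steps. Their algorithms hold a decision until the transient is negligible, take one observation, and make a stochastic gradient update. With loss evaluations this takes $O(\tau d^2\eps^{-2}\log(d\tau/\eps))$ steps to reach squared error $\eps$. With gradients it takes $O(\tau\eps^{-1}\log(\tau/\eps))$ steps. The factor $\tau$ matters in practice: several of the weekly rates they estimate from parking data exceed $0.99$, which makes one mixing time longer than a hundred weeks.

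Any method that waits for mixing has a cost at least linear in $\tau$, whichever static optimizer it uses. This paper determines the true cost of the dynamics, which is sublinear in $\tau$. The optimal algorithms observe the transient and extrapolate it to its limit.

\subsection{Contributions}

We give the decision-maker two budgets: $T$ time steps, and $N\le T$ observations. We write $\chi=0$ if the decay rate is known, and $\chi=1$ if it is only known that the mixing time is at most $\tau$. Regularity constants are held fixed in this summary.

\begin{itemize}
\item \textbf{Zero Order Oracle} (Corollary~\ref{cor:zo}, Theorem~\ref{thm:lower}). For a risk that is smooth of order $k\ge2$, the minimax value of $\E\|\hat x-x^*\|^2$ is of order
\[
\min\left\{1,\ \left[\frac1N\left(d^2+\frac{d^4\tau^2}{T^2}+\chi\,\frac{\tau^4}{T^4}\right)\right]^{1-1/k}\right\}.
\]
The setting of \citet{ray} is $k=3$. Our algorithm deploys only feasible decisions, and the optimum may lie on the boundary.
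\item \textbf{First Order Oracle} (Corollary~\ref{cor:fo}, Theorem~\ref{thm:lower}). The minimax error is of order
\[
\min\big\{1,\ N^{-1}(1+\tau/T)^{2+2\chi}\big\}.
\]
\end{itemize}
The same rates hold for the excess risk. The lower bounds cover all adaptive randomized algorithms, including those that know the loss function and see the data points. Table~\ref{tab} lists the resulting numbers of steps.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|c|c|}\hline
 & Zero order oracle & First order oracle\\\hline\hline
\citet{ray} & $\tilde O(\tau d^2\eps^{-2})$ & $\tilde O(\tau\eps^{-1})$\\\hline
Known rate & $\Theta(d^2\eps^{-3/2}+\tau^{2/3}d^{4/3}\eps^{-1/2})$ & $\Theta(\eps^{-1}+\tau^{2/3}\eps^{-1/3})$\\
Unknown rate & $\Theta(d^2\eps^{-3/2}+\tau^{2/3}d^{4/3}\eps^{-1/2}+\tau^{4/5}\eps^{-3/10})$ & $\Theta(\eps^{-1}+\tau^{4/5}\eps^{-1/5})$\\\hline
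\end{tabular}
\caption{Steps needed for $\E\|\hat x-x^*\|^2\le\eps$ under the assumptions of \citet{ray}, for small $\eps$. The last two rows are proved here.}
\label{tab}
\end{table}

Two arguments give the sharp joint dependence on $d$ and $\tau$. For the upper bound, we show that short deployments determine the gradient up to a line, even if the decay rate is unknown. A constant number of long deployments then locate the gradient on that line. For the lower bound, we show that the slow dynamics confine the measurements of any algorithm to a thin neighborhood of a data-dependent subspace of dimension at most $d/2$.

\subsection{Related work}

\paragraph{Performative prediction.}
The decision-dependent risk was introduced by \citet{perdomo}, and \citet{miller} gave conditions for its convexity. \citet{brown} added a state and studied convergence to stable points. The work closest to ours is \citet{ray}, whose model and epoch structure we adopt. \citet{izzo} proposed to predict the long-run response instead of waiting for it. They treat parametric distributions and prove convergence to approximate stationary points. \citet{liu} find stationary points of a nonconvex risk from $\tilde O(d^2\eps^{-3})$ loss evaluations along a controlled Markov chain. \citet{prokhorov} prove matching bounds for zero order optimization under Markovian noise, and show that a mixing time below $d$ is free. In their model the mixing time describes correlation in the noise. In ours it describes attenuation of the response to a decision.

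\paragraph{Static zero order optimization.}
That higher smoothness improves the rate goes back to \citet{fabian} and \citet{polyak}. \citet{shamir} showed that a factor $d^2$ is needed for smooth strongly convex functions. For smoothness of order $k$ in operator norm, the static rate is $(d^2/N)^{1-1/k}$. The upper bound is due to \citet{akhavan}, and matching lower bounds to \citet{zhang} and \citet{loginov}; see \citet{yu} for the Frobenius norm. The first term of our formula is this known rate. The terms containing $\tau$, and the absence of any factor of $\tau$ in the first term, are to our knowledge new.

We use several tools from this literature. Random orthonormal frames are studied by \citet{kozak} and \citet{feng}. \citet{akhavan} control gradient estimators by the Poincar\'e inequality, and \citet{loginov} combine that inequality with frames, higher order differences and growing batches. We use one-sided differences in order to stay feasible. One of our hard families is built on the radial cutoff used by \citet{zhang}.

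\paragraph{Extrapolation and information bounds.}
Recovering the limit of a geometric transient from three terms is the process of \citet{aitken}. Exponential learning curves have been used to predict the long-term outcome of online experiments \citep{hohnhold}. Our main lower bound uses the argument behind the van Trees inequality \citep{gill}, applied to the posterior as in \citet{bacharach}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for the closed unit ball of $\R^d$, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The decision set $\X$ is closed and convex, with $r\BB\subseteq\X\subseteq R\BB$ for some $r,R>0$. Given a loss $\ell$ and a distribution map $\D$, the goal is to estimate the minimizer $x^*$ over $\X$ of
\[
\LL(x)=\E_{z\sim\D(x)}\,\ell(x,z).
\]

The environment starts from an unknown distribution $p_0$. At step $t=1,\dots,T$ the decision-maker deploys a point $x_t\in\X$, and the distribution becomes
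\begin{equation}\label{eq:dyn}
p_t=\lambda p_{t-1}+(1-\lambda)\D(x_t).
\end{equation}
At no more than $N$ steps, which may be chosen adaptively, the decision-maker calls an oracle. The oracle makes a fresh draw $z_t\sim p_t$ and returns $h(x_t,z_t)$, for a feedback function $h$ specified below. Finally the decision-maker outputs a point $\hat x\in\X$. Throughout, $1\le N\le T$.

\begin{definition}
Let $\tau\ge1$ be given to the decision-maker, and set $\bar\lambda=1-1/\tau$. The decay rate is \emph{known} ($\chi=0$) if $\lambda=\bar\lambda$. It is \emph{unknown} ($\chi=1$) if $\lambda$ may be any number in $[0,\bar\lambda]$.
\end{definition}

\begin{assumption}[Standing]\label{a:stand}
On $\X$, the risk $\LL$ is $\alpha$-strongly convex and has a $G$-Lipschitz gradient. We put $\kappa=G/\alpha$.
\end{assumption}

The zero order oracle has $h=\ell$. With it we use the following condition, in which $k\ge2$ is real and $J=\lceil k\rceil-1$. For $k=2$ the condition already follows from Assumption~\ref{a:stand}.

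\begin{assumption}[Smoothness of order $k$]\label{a:smooth}
The risk is $J$ times continuously differentiable, and there is $H>0$ with $\|\nabla^J\LL(x)-\nabla^J\LL(y)\|_{\op}\le H\|x-y\|^{k-J}$ for all $x,y\in\X$.
\end{assumption}

The first order oracle is available in a location model.

\begin{assumption}[Location family]\label{a:loc}
The loss is $C^1$ and Lipschitz, and $\D(x)$ is the law of $\zeta+Ax$. The matrix $A$ is known and the law of $\zeta$ is not.
\end{assumption}

In that case $h=\nabla_x\ell+A^\top\nabla_z\ell$. Define $\bar h(x)=\E_{z\sim\D(x)}h(x,z)$. Then $\bar h=\LL$ for the zero order oracle and $\bar h=\nabla\LL$ for the first order oracle.

\begin{assumption}[Finite variance]\label{a:var}
For all $x,y\in\X$, the function $h(x,\cdot)$ is integrable under $p_0$ and $\D(y)$. Under every distribution $p_t$ reachable by \eqref{eq:dyn}, it satisfies $\E\|h(x,z)-\E h(x,z)\|^2\le\sigma^2$.
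\end{assumption}

For comparison, \citet{ray} impose the following conditions, which we call (R).
\begin{itemize}
\item The loss is $L$-Lipschitz, is $\xi$-strongly convex in $x$, and has a $\beta$-Lipschitz gradient.
\item The map $\D$ is $\gamma$-Lipschitz in the Wasserstein distance $W_1$, and $y\mapsto\E_{z\sim\D(y)}\ell(x,z)$ is convex for each $x$ (mixture dominance). The risk is then strongly convex with $\alpha=\xi-2\gamma\beta$, which is assumed positive \citep[Theorem~3.1]{miller}.
\item The gradient and Hessian of $\LL$ are Lipschitz.
\item For the zero order oracle, $|\ell|\le\ell_*$. For the first order oracle, Assumption~\ref{a:loc} holds.
\end{itemize}
Conditions (R) imply our assumptions with $k=3$, and with $\sigma=\ell_*$ or $\sigma=L(1+\|A\|_{\op})$ respectively. Our upper bounds do not need the rest of (R). Our lower bounds hold even with all of it.

\section{Algorithms \& Sample Complexity Analysis}

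The algorithms for both oracles are built from one measurement. For integers $1\le n\le m$, an \emph{$(n,m)$-epoch at $y$} deploys $y$ for three consecutive windows of $m$ steps, and calls the oracle in the last $n$ steps of each window. Let $Y_0,Y_1,Y_2$ be the average responses in the three windows. By \eqref{eq:dyn}, their means have the form $\bar h(y)+q^jw$ for $j=0,1,2$, where $q=\lambda^m$ and $w$ depends on the past. This suggests two estimates of $\bar h(y)$. The first uses the decay rate:
\begin{equation}\label{eq:vhat}
\hat v=Y_1+\omega(Y_1-Y_0),\qquad \omega=\frac{\lambda^m}{1-\lambda^m}.
\end{equation}
The second uses only $\tau$. It is the component $\tilde v$ of a minimizer $(\tilde v,\tilde w,\tilde q)$ of
\begin{equation}\label{eq:vtilde}
\sum_{j=0}^2\|Y_j-v'-(q')^jw'\|^2\quad\text{over all } v',\,w' \text{ and } q'\in[0,\bar\lambda^m].
\end{equation}
Here $0^0=1$. For fixed $q'<1$ this is a linear least squares problem of full rank, whose solution is continuous in $q'$. A minimizer therefore exists, and we take the one with the smallest $q'$.

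\begin{lemma}\label{lem:epoch}
Let Assumption~\ref{a:var} hold and let $\lambda\le\bar\lambda$. Conditionally on $y$ and on everything before the epoch,
\[
\|\hat v-\bar h(y)\|_{L^2}\le\frac{2\sigma}{\sqrt n}\Big(1+\frac\tau m\Big),\qquad
\|\tilde v-\bar h(y)\|_{L^2}\le\frac{9\sigma}{\sqrt n}\Big(1+\frac\tau m\Big)^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:tech}. Neither bound depends on how far the environment is from equilibrium, and neither requires $m\ge\tau$.

A \emph{gradient routine of cost $M$} takes a point $x\in\X$ and integers $n\le m$. It returns an estimate of $\nabla\LL(x)$ using at most $Mn$ observations and $Mm$ steps. Algorithm~\ref{alg:outer} calls such a routine with geometrically growing shares of both budgets, which avoids logarithmic losses.

\begin{algorithm}[t]
\textbf{Input}: budgets $N\le T$, target $\eps\in(0,R^2)$, gradient routine of cost $M$\;
Set $\bar x_0=0$, $\rho=1-\frac1{2\kappa}$ and $K=\lceil\kappa\log(R^2/\eps)\rceil$\;
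\For{$i=0,\dots,K-1$}{
Set $a_i=\rho^{2(K-i)/5}/(10\kappa M)$, $n_i=\lceil a_iN\rceil$ and $m_i=\lceil a_iT\rceil$\;
Call the routine with $(\bar x_i,n_i,m_i)$ to obtain $\hat g_i$\;
Set $\bar x_{i+1}=\proj_\X(\bar x_i-\hat g_i/G)$\;
}
\Return $\hat x=\bar x_K$\;
\caption{Projected Gradient Method with Growing Epochs}
\label{alg:outer}
\end{algorithm}

\begin{algorithm}[t]
\textbf{Input}: point $x\in\X$, integers $n\le m$, scale $s\in(0,1/J]$\;
\texttt{// Step 1: Short epochs in all directions}\\
Draw a uniformly random orthonormal basis $u_1,\dots,u_d$\;
Run an $(n,m)$-epoch at each of the $2Jd$ points $y_j(\pm u_i)$\;
Set $g_0=\sum_iD_{u_i}[Y_1]\,u_i$ and $g_1=\sum_iD_{u_i}[Y_1-Y_0]\,u_i$\;
\lIf{$\chi=0$}{\Return $\hat g=g_0+\omega g_1$}
\texttt{// Step 2: Long epochs in one direction}\\
Set $u=g_1/\|g_1\|$, or $u=u_1$ if $g_1=0$\;
Run a $(dn,dm)$-epoch at each of the $2J$ points $y_j(\pm u)$\;
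\Return $\hat g=(I-uu^\top)g_0+D_u[\tilde v]\,u$\;
\caption{Zero Order Gradient Routine}
\label{alg:zo}
\end{algorithm}

\subsection{Zero Order Method}

Fix $x\in\X$ and $s\in(0,1/J]$. For $u\in\BB$ and $1\le j\le J$, the point
\[
y_j(u)=x+js(ru-x)
\]
is a convex combination of $x$ and $ru$, so it lies in $\X$. We approximate the derivative of a function $f$ at $x$ in direction $u$ by
\begin{equation}\label{eq:D}
D_u[f]=\frac1{2rs}\sum_{j=1}^J\frac{c_j}{j}\Big(f(y_j(u))-f(y_j(-u))\Big),\qquad c_j=(-1)^{j-1}\binom Jj.
\end{equation}
If the argument of $D_u$ is an epoch statistic such as $Y_1$ or $\tilde v$, each value $f(y)$ is replaced by that statistic of the epoch run at $y$.

Algorithm~\ref{alg:zo} rests on the fact that all short epochs share the same weight $\omega$ in \eqref{eq:vhat}. The estimate that we would use if we knew $\lambda$ therefore lies on the observable line $g_0+\R g_1$. Only its component along $g_1$ is missing. Step 2 measures that component, and can afford epochs $d$ times longer because it explores one direction. For real $N,T>0$, define
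\begin{equation}\label{eq:psi}
\psi_\chi(N,T)=\frac1{\sqrt N}\left(d+\frac{d^2\tau}{T}+\chi\,\frac{\tau^2}{T^2}\right),
\qquad b=2^JH(2JR)^{k-1}.
\end{equation}

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{a:smooth} and~\ref{a:var}, Algorithm~\ref{alg:zo} is a gradient routine of cost $12Jd$. Conditionally on the past,
\[
\|\hat g-\nabla\LL(x)\|_{L^2}\le3bs^{k-1}+\frac{20\cdot2^J\sigma}{rs}\,\psi_\chi(dn,dm).
\]
\end{lemma}

\begin{theorem}\label{thm:zo}
Let Assumptions~\ref{a:stand}, \ref{a:smooth} and~\ref{a:var} hold, and fix $\eps\in(0,R^2)$. Run Algorithm~\ref{alg:outer} with Algorithm~\ref{alg:zo} at the scale
\[
s=\min\left\{\frac1J,\ \Big(\frac{\alpha\sqrt\eps}{12b}\Big)^{1/(k-1)}\right\}.
\]
Suppose that $T\ge N\ge24JdK$ and
\begin{equation}\label{eq:budget}
80\cdot2^J\sigma\,\psi_\chi\Big(\frac N{120J\kappa},\frac T{120J\kappa}\Big)\le\alpha rs\sqrt\eps.
\end{equation}
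Then both budgets are respected, $\E\|\hat x-x^*\|^2\le\eps$, and $\E\LL(\hat x)-\LL(x^*)\le3G\eps$.
\end{theorem}

\begin{corollary}[Main result, zero order oracle]\label{cor:zo}
Let Assumptions~\ref{a:stand}, \ref{a:smooth} and~\ref{a:var} hold. There is a constant $C$, depending only on $k,\alpha,G,H,\sigma,r,R$, such that for all $d$, $\tau$ and $N\le T$ one can achieve
\[
\E\|\hat x-x^*\|^2\le C\min\{1,\psi_\chi(N,T)\}^{2-2/k}.
\]
In particular, with $\nu=k/(k-1)$, error $\eps\le1$ is reached within
\begin{equation}\label{eq:steps}
O\big(d^2\eps^{-\nu}+\tau^{2/3}d^{4/3}\eps^{-\nu/3}+\chi\,\tau^{4/5}\eps^{-\nu/5}\big)
\end{equation}
steps.
\end{corollary}

These three statements are proved in Appendix~\ref{app:zo}.

By \eqref{eq:steps}, the dynamics cost only a constant factor as long as $\tau\le d\eps^{-\nu}$. When $\tau\gg d^4\eps^{-\nu}$, the whole run is much shorter than one mixing time. Knowledge of the decay rate changes the order of the cost only when $\tau\gg d^{10}\eps^{-\nu}$.

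The improvement over \citet{ray} does not depend on taking more observations. The corollary also gives error $\eps$ with $N=O(d^2\eps^{-\nu})$ and $T=O(N+d\tau)$. For $k=3$ this lowers both their number of observations, $O(d^2\eps^{-2})$, and their number of steps.

\subsection{First Order Method}

With gradient feedback, a single $(n,m)$-epoch at $x$ is a gradient routine of cost $3$. It returns $\hat v$ if $\chi=0$ and $\tilde v$ if $\chi=1$. Define
\[
\varphi_\chi(N,T)=\frac1{\sqrt N}\Big(1+\frac\tau T\Big)^{1+\chi}.
\]

\begin{theorem}\label{thm:fo}
Let Assumptions~\ref{a:stand}, \ref{a:loc} and~\ref{a:var} hold, and fix $\eps\in(0,R^2)$. Run Algorithm~\ref{alg:outer} with this routine. Suppose that $T\ge N\ge6K$ and
\[
36\,\sigma\,\varphi_\chi\Big(\frac N{30\kappa},\frac T{30\kappa}\Big)\le\alpha\sqrt\eps.
\]
Then both budgets are respected, $\E\|\hat x-x^*\|^2\le\eps$, and $\E\LL(\hat x)-\LL(x^*)\le3G\eps$.
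\end{theorem}

\begin{corollary}[Main result, first order oracle]\label{cor:fo}
Let Assumptions~\ref{a:stand}, \ref{a:loc} and~\ref{a:var} hold. There is a constant $C$, depending only on $\alpha,G,\sigma,R$, such that for all $d$, $\tau$ and $N\le T$ one can achieve
\[
\E\|\hat x-x^*\|^2\le C\min\{1,\varphi_\chi(N,T)\}^2.
\]
Error $\eps\le1$ is reached within $O(\eps^{-1}+\tau^{2/3}\eps^{-1/3})$ steps if $\chi=0$, and within $O(\eps^{-1}+\tau^{4/5}\eps^{-1/5})$ steps if $\chi=1$.
\end{corollary}

Appendix~\ref{app:fo} contains the proofs.

\section{Lower Bounds}

Call an instance \emph{normalized} if $\X=\BB$ and the assumptions of the relevant corollary hold with $\alpha=1/2$, $G=H=2$ and $\sigma=1$. For each oracle, the minimax error is
\[
\inf_{\text{algorithms}}\ \sup_{\text{normalized instances}}\E\|\hat x-x^*\|^2.
\]
The infimum is over adaptive randomized algorithms with budgets $N$ and $T$. When $\chi=1$, the supremum includes all $\lambda\in[0,\bar\lambda]$. We denote the two minimax errors by $\mathfrak R^{\rm zo}_\chi$ and $\mathfrak R^{\rm fo}_\chi$.

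\begin{theorem}[Minimax rates]\label{thm:lower}
For all $k\ge2$, $d\ge1$, $\tau\ge1$, $1\le N\le T$ and $\chi\in\{0,1\}$,
\[
\mathfrak R^{\rm zo}_\chi\asymp\min\{1,\psi_\chi(N,T)\}^{2-2/k},\qquad
\mathfrak R^{\rm fo}_\chi\asymp\min\{1,\varphi_\chi(N,T)\}^2,
\]
with implied constants that depend only on $k$. The lower bounds remain valid if the algorithm knows $\ell$ and each oracle call reveals $z_t$. For $k=3$, and for the first order oracle, they are proved on instances satisfying {\rm(R)} with $\xi=1$, $\beta=2$, $\gamma=1/8$ and $L=\ell_*=3$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $N=T$ shows that the step counts in both corollaries are optimal for all $\eps$ below a constant depending only on $k$. This gives Table~\ref{tab}. Since $\LL(x)-\LL(x^*)\ge\frac\alpha2\|x-x^*\|^2$, the excess risk bounds are optimal too.

The two terms of $\psi_\chi$ that contain $\tau$ have different origins. An algorithm that explores $d$ directions has about $T/d$ steps for each, and sees only a fraction $T/(d\tau)$ of the response. This accounts for $d^2\tau/T$. The term $\tau^2/T^2$ arises because a large slow response and a small fast one can have the same initial slope. Only the curvature of the transient separates them.

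\section{Discussion and Future Directions}

Theorem~\ref{thm:lower} settles the dependence on the dimension, the mixing time and both budgets. It does not settle the dependence on the regularity constants. Our upper bounds are polynomial in $\kappa$ and $R/r$, and we have not optimized these factors. For instance, the noise term in the number of observations in Theorem~\ref{thm:fo} has a factor $\kappa$ that is absent from the number of epochs in \citet{ray}.

The results use two features of their model: the transient is a single geometric sequence, and each observation is a fresh draw from the current distribution. It would be interesting to find the minimax rates when subpopulations adapt at different speeds, or when observations follow one individual over time. Another open question is the optimal cumulative loss during learning.

\begin{thebibliography}{99}
\small
\bibitem[Aitken(1926)]{aitken} A.~C. Aitken. On Bernoulli's numerical solution of algebraic equations. \emph{Proc. Roy. Soc. Edinburgh}, 46:289--305, 1926.
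\bibitem[Akhavan et~al.(2024)]{akhavan} A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. \emph{JMLR}, 25(370):1--50, 2024.
\bibitem[Bacharach et~al.(2019)]{bacharach} L.~Bacharach, C.~Fritsche, U.~Orguner, and E.~Chaumette. Some results on tighter Bayesian lower bounds on the mean-square error. arXiv:1907.09509, 2019.
\bibitem[Brown et~al.(2022)]{brown} G.~Brown, S.~Hod, and I.~Kalemaj. Performative prediction in a stateful world. In \emph{AISTATS}, 2022.
\bibitem[Fabian(1967)]{fabian} V.~Fabian. Stochastic approximation of minima with improved asymptotic speed. \emph{Ann. Math. Statist.}, 38(1):191--200, 1967.
\bibitem[Feng and Wang(2022)]{feng} Y.~Feng and T.~Wang. Stochastic zeroth order gradient and Hessian estimators: variance reduction and refined bias bounds. arXiv:2205.14737, 2022.
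\bibitem[Gill and Levit(1995)]{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Hohnhold et~al.(2015)]{hohnhold} H.~Hohnhold, D.~O'Brien, and D.~Tang. Focusing on the long-term: it's good for users and business. In \emph{KDD}, 2015.
\bibitem[Izzo et~al.(2022)]{izzo} Z.~Izzo, J.~Zou, and L.~Ying. How to learn when data gradually reacts to your model. In \emph{AISTATS}, 2022.
\bibitem[Kozak et~al.(2021)]{kozak} D.~Kozak, C.~Molinari, L.~Rosasco, L.~Tenorio, and S.~Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941, 2021.
\bibitem[Liu et~al.(2024)]{liu} H.~Liu, Q.~Li, and H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. In \emph{ICML}, 2024.
\bibitem[Loginov et~al.(2026)]{loginov} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
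\bibitem[Miller et~al.(2021)]{miller} J.~Miller, J.~C. Perdomo, and T.~Zrnic. Outside the echo chamber: optimizing the performative risk. In \emph{ICML}, 2021.
\bibitem[Perdomo et~al.(2020)]{perdomo} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Polyak and Tsybakov(1990)]{polyak} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 26(2):126--133, 1990.
\bibitem[Prokhorov et~al.(2026)]{prokhorov} B.~Prokhorov, S.~Chebykin, A.~Gasnikov, and A.~Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160, 2026.
\bibitem[Ray et~al.(2022)]{ray} M.~Ray, D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff. Decision-dependent risk minimization in geometrically decaying dynamic environments. In \emph{AAAI}, 2022. arXiv:2204.08281.
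\bibitem[Shamir(2013)]{shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{COLT}, 2013.
\bibitem[Yu et~al.(2024)]{yu} Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei, and J.~D. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. In \emph{NeurIPS}, 2024.
\bibitem[Zhang et~al.(2026)]{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
\end{thebibliography}

\appendix

\section{Technical Lemmas and Notation}\label{app:tech}

\paragraph{Notation.}
Call a function $\Gamma:(0,\infty)^2\to[0,\infty)$ \emph{regular} if it is non-increasing in each argument and
\[
\Gamma(cn,cm)\le c^{-5/2}\,\Gamma(n,m)\qquad\text{for all }c\in(0,1].
\]
The functions $\psi_\chi$ and $\varphi_\chi$ are regular, since each is a nonnegative combination of the functions $n^{-1/2}m^{-j}$, $j=0,1,2$.

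\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Condition on $y$ and the past. Let $p$ be the distribution just before the epoch, and put $v=\bar h(y)$ and $q=\lambda^m$. At step $i$ of the epoch the distribution is $\lambda^ip+(1-\lambda^i)\D(y)$. Hence
\[
Y_j=v+q^jw+e_j,\qquad w=\big(\E_{z\sim p}h(y,z)-v\big)\,\frac1n\sum_{i=m-n+1}^m\lambda^i,
\]
where $e_j$ is an average of $n$ independent centered terms. Thus $\E\|e_j\|^2\le\sigma^2/n$. Since $\bar\lambda^m\le e^{-m/\tau}\le(1+m/\tau)^{-1}$, we also have
\begin{equation}\label{eq:q}
\frac1{1-q'}\le1+\frac\tau m\qquad\text{for all }q'\in[0,\bar\lambda^m].
\end{equation}
The first bound follows from \eqref{eq:q} and the identity $\hat v-v=(e_1-qe_0)/(1-q)$.

For the second, let $f_j=(\tilde v+\tilde q^j\tilde w)-(v+q^jw)$. The triple $(v,w,q)$ is feasible in \eqref{eq:vtilde}, so the minimum there is at most $\sum_j\|e_j\|^2$. The triangle inequality gives $\sum_j\|f_j\|^2\le4\sum_j\|e_j\|^2$. The following combination cancels both geometric terms:
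\[
f_2-(q+\tilde q)f_1+q\tilde qf_0=(1-q)(1-\tilde q)(\tilde v-v).
\]
The squares of the three coefficients on the left sum to at most $6$. By Cauchy--Schwarz and \eqref{eq:q},
\[
\E\|\tilde v-v\|^2\le\Big(1+\frac\tau m\Big)^4\cdot6\cdot4\cdot\frac{3\sigma^2}n\le\frac{81\sigma^2}n\Big(1+\frac\tau m\Big)^4.\qedhere
\]
\end{proof}

The next lemma is the usual analysis of an inexact gradient method, with both budgets tracked.

\begin{lemma}\label{lem:outer}
Let Assumption~\ref{a:stand} hold and let $\Gamma$ be regular. Suppose that a gradient routine of cost $M$ satisfies, conditionally on the past,
\[
\|\hat g-\nabla\LL(x)\|_{L^2}\le\alpha\sqrt\eps/4+\Gamma(n,m).
\]
Suppose also that $T\ge N\ge2MK$ and $\Gamma\big(\frac N{10\kappa M},\frac T{10\kappa M}\big)\le\alpha\sqrt\eps/4$. Then Algorithm~\ref{alg:outer} respects both budgets, $\E\|\hat x-x^*\|^2\le\eps$, and $\E\LL(\hat x)-\LL(x^*)\le3G\eps$.
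\end{lemma}

\begin{proof}
\emph{Budgets.} Concavity gives $\rho^{2/5}\le1-1/(5\kappa)$, so $\sum_ia_i\le1/(2M)$. The algorithm thus uses at most $N/2+MK\le N$ observations and $T/2+MK\le T$ steps. Also $1\le n_i\le m_i$.

\emph{Distance.} Put $\Delta_i=\rho^{i-K}\sqrt\eps$. Regularity gives $\Gamma(n_i,m_i)\le\alpha\Delta_i/4$, so
\[
\|\hat g_i-\nabla\LL(\bar x_i)\|_{L^2}\le\alpha\Delta_i/2.
\]
The map $x\mapsto x-\nabla\LL(x)/G$ is Lipschitz. Almost everywhere in the interior of $\X$, its Jacobian is symmetric with eigenvalues in $[0,1-1/\kappa]$. It is therefore $(1-1/\kappa)$-Lipschitz on the convex body $\X$. The projection is nonexpansive and $x^*=\proj_\X(x^*-\nabla\LL(x^*)/G)$, so
\[
\|\bar x_{i+1}-x^*\|_{L^2}\le\Big(1-\frac1\kappa\Big)\|\bar x_i-x^*\|_{L^2}+\frac{\Delta_i}{2\kappa}.
\]
We have $\Delta_0\ge e^{K/(2\kappa)}\sqrt\eps\ge R\ge\|\bar x_0-x^*\|$. By induction, $\|\bar x_i-x^*\|_{L^2}\le\Delta_i$ for all $i\le K$, and $\Delta_K=\sqrt\eps$.

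\emph{Excess risk.} Write $x=\bar x_{K-1}$ and $g=\hat g_{K-1}$. Smoothness and convexity give
\[
\LL(\hat x)-\LL(x^*)\le\la\nabla\LL(x),\hat x-x^*\ra+\tfrac G2\|\hat x-x\|^2.
\]
The optimality condition for the projection gives
\[
\la g,\hat x-x^*\ra\le G\la x-\hat x,\hat x-x^*\ra\le\tfrac G2\|x-x^*\|^2-\tfrac G2\|\hat x-x\|^2.
\]
Hence $\LL(\hat x)-\LL(x^*)\le\frac G2\|x-x^*\|^2+\|g-\nabla\LL(x)\|\,\|\hat x-x^*\|$. Since $\rho\ge1/2$, the expectation is at most $\frac G2\Delta_{K-1}^2+\frac\alpha2\Delta_{K-1}\Delta_K\le3G\eps$.
\end{proof}

\section{Proofs for the Zero Order Oracle}\label{app:zo}

\subsection{Finite Difference Error}

\begin{lemma}\label{lem:fd}
Let Assumption~\ref{a:smooth} hold, and define $\Xi(u)=D_u[\LL]-\la\nabla\LL(x),u\ra$ for $u\in\BB$. Then $|\Xi(u)|\le bs^{k-1}$ for every $u\in\BB$. If $u$ is uniform on the unit sphere, then $\E\,\Xi(u)^2\le2b^2s^{2k-2}/d$.
\end{lemma}

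\begin{proof}
Differentiating \eqref{eq:D} in $u$ gives
\[
\nabla\Xi(u)=\frac12\sum_{\pm}\Big(\sum_{j=1}^Jc_j\nabla\LL(y_j(\pm u))-\nabla\LL(x)\Big).
\]
Let $P$ be the Taylor polynomial of $\nabla\LL$ at $x$ of degree $J-1$. Assumption~\ref{a:smooth} gives $\|\nabla\LL(y)-P(y)\|\le H\|y-x\|^{k-1}$ on $\X$. The map $j\mapsto P(y_j(\pm u))$ is a polynomial of degree less than $J$, so its $J$-th difference vanishes. That is,
\[
\sum_{j=1}^Jc_jP(y_j(\pm u))=P(x)=\nabla\LL(x).
\]
Since $\|y_j(\pm u)-x\|\le2JRs$ and $\sum_j|c_j|\le2^J$, we obtain $\|\nabla\Xi\|\le bs^{k-1}$ on $\BB$.

The function $\Xi$ is odd, so $\Xi(0)=0$ and the first claim follows. This also proves the second claim for $d=1$. For $d\ge2$, the Poincar\'e inequality on the sphere states that $\mathrm{Var}\,\Xi(u)\le\E\|\nabla\Xi(u)\|^2/(d-1)$. We conclude using $\E\,\Xi(u)=0$ and $1/(d-1)\le2/d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grad}}

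Each of the two steps of Algorithm~\ref{alg:zo} uses $6Jdn$ observations and $6Jdm$ time steps, so the cost is $12Jd$. The absolute values of the coefficients in \eqref{eq:D} sum to at most $\Lambda:=2^J/(rs)$.

\paragraph{Short epochs.}
Let $g^\circ=g_0+\omega g_1$, where $\omega$ is computed from the true $\lambda$, whether or not the algorithm knows it. By linearity $g^\circ=\sum_iD_{u_i}[\hat v]u_i$, and so
\[
g^\circ-\nabla\LL(x)=\sum_i\Xi(u_i)u_i+\sum_i\big(D_{u_i}[\hat v]-D_{u_i}[\LL]\big)u_i.
\]
The $u_i$ are orthonormal and each is uniform on the sphere. By Lemma~\ref{lem:fd}, the first sum has $L^2$ norm at most $\sqrt2\,bs^{k-1}$. By Lemma~\ref{lem:epoch} and Minkowski's inequality, each coefficient in the second sum has $L^2$ norm at most $2\Lambda\sigma n^{-1/2}(1+\tau/m)$. Since $\sqrt{d/n}\,(1+\tau/m)=\psi_0(dn,dm)$,
\begin{equation}\label{eq:short}
\|g^\circ-\nabla\LL(x)\|_{L^2}\le\sqrt2\,bs^{k-1}+2\Lambda\sigma\,\psi_0(dn,dm).
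\end{equation}
This proves the lemma when $\chi=0$.

\paragraph{Long epochs.}
Let $\chi=1$ and $Q=I-uu^\top$. We have $Qg_1=0$, hence $Qg_0=Qg^\circ$. Therefore
\begin{equation}\label{eq:split}
\hat g-\nabla\LL(x)=Q\big(g^\circ-\nabla\LL(x)\big)+\Xi(u)u+\big(D_u[\tilde v]-D_u[\LL]\big)u.
\end{equation}
The first term is bounded by \eqref{eq:short}, because $\|Q\|_{\op}\le1$ for every outcome. The second has norm at most $bs^{k-1}$, by the pointwise bound in Lemma~\ref{lem:fd}. The direction $u$ is fixed before the long epochs begin, so Lemma~\ref{lem:epoch} applies to them. It bounds the $L^2$ norm of the third term by
\[
\frac{9\Lambda\sigma}{\sqrt{dn}}\Big(1+\frac\tau{dm}\Big)^2\le\frac{18\Lambda\sigma}{\sqrt{dn}}\Big(1+\frac{\tau^2}{(dm)^2}\Big)\le18\Lambda\sigma\,\psi_1(dn,dm).
\]
Adding the bounds on the three terms of \eqref{eq:split} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:zo}}

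The choice of $s$ gives $3bs^{k-1}\le\alpha\sqrt\eps/4$. By Lemma~\ref{lem:grad}, we may apply Lemma~\ref{lem:outer} with $M=12Jd$ and $\Gamma(n,m)=20\cdot2^J\sigma\psi_\chi(dn,dm)/(rs)$. Its condition on $\Gamma$ is exactly \eqref{eq:budget}.\qed

\subsection{Proof of Corollary~\ref{cor:zo}}

Write $\psi=\psi_\chi(N,T)$ and note that $2-2/k=2/\nu$. Set $\eps=C\psi^{2/\nu}$, with $C\ge24J\kappa R^2$ to be chosen. If $\eps\ge R^2$, the output $0$ has error at most $R^2\le\min\{C,\eps\}$, as required.

Otherwise $\psi<1$, and we check the hypotheses of Theorem~\ref{thm:zo}. We have $K\le\kappa R^2/\eps$ and $\psi\ge d/\sqrt N$. Therefore
\[
N\ge d^2(C/\eps)^\nu\ge dC/\eps\ge24JdK.
\]
Since $\eps<R^2$, we have $s\ge c'\eps^{1/(2k-2)}$ for a constant $c'>0$ depending only on $k,\alpha,H,R$. The right side of \eqref{eq:budget} is thus at least $\alpha rc'\eps^{\nu/2}=\alpha rc'C^{\nu/2}\psi$. By regularity, the left side is at most $80\cdot2^J\sigma(120J\kappa)^{5/2}\psi$. So \eqref{eq:budget} holds once $C$ is large enough.

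Finally, $\psi_\chi(T,T)^2\asymp d^2/T+d^4\tau^2/T^3+\chi\tau^4/T^5$. Requiring each term to be at most a small multiple of $\eps^\nu$ gives \eqref{eq:steps}.\qed

\section{Proofs for the First Order Oracle}\label{app:fo}

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
Here $\bar h=\nabla\LL$. By Lemma~\ref{lem:epoch}, the routine has $L^2$ error at most $\Gamma(n,m)=9\sigma\varphi_\chi(n,m)$. Apply Lemma~\ref{lem:outer} with $M=3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fo}]
Set $\eps=C\varphi_\chi(N,T)^2$ with $C=\max\{6\kappa R^2,(36\sigma/\alpha)^2(30\kappa)^5\}$. If $\eps\ge R^2$, output $0$. Otherwise $N\ge C/\eps\ge6K$, and regularity gives the remaining hypothesis of Theorem~\ref{thm:fo}. The step counts follow from $\varphi_\chi(T,T)^2\asymp1/T+\tau^{2+2\chi}/T^{3+2\chi}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bounds are Corollaries~\ref{cor:zo} and~\ref{cor:fo}. In this appendix $\psi_\chi$ and $\varphi_\chi$ are evaluated at $(N,T)$, the vector $\ee$ is the first standard basis vector, and $\gtrsim$ hides positive constants depending only on $k$.

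\subsection{Binary Environments}

Let $\Rad(\mu)$ be the law on $\{-1,1\}$ with mean $\mu$. All our instances have $\X=\BB$, data space $[-1,1]$, $p_0=\Rad(0)$, and $\D(x)=\Rad(f(x))$ for a \emph{response function} $f$. By \eqref{eq:dyn},
\begin{equation}\label{eq:mean}
p_t=\Rad(\mu_t),\qquad\mu_t=(1-\lambda)\sum_{i=1}^t\lambda^{t-i}f(x_i).
\end{equation}
Within each hard family, the functions $\ell$ and $h$ are fixed, and we let the algorithm see $z_t$ at each oracle call. We may assume that it runs for all $T$ steps. The \emph{transcript} consists of its random seed and the observed signs. The transcript determines all decisions, the set $\mathcal O$ of observation times, and the output.

Call $f$ \emph{admissible} if, on $\BB$, it is convex, $|f|\le1/8$, $\|\nabla f\|\le1/8$, the gradient $\nabla f$ is $1$-Lipschitz, and $\nabla^Jf$ is $(k-J)$-H\"older with constant $1$. For the zero order oracle we use an admissible $f$, a point $x^\circ\in\BB$, and
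\begin{equation}\label{eq:loss}
\ell(x,z)=\tfrac12\|x-x^\circ\|^2+z,\qquad\text{so that}\qquad\LL(x)=\tfrac12\|x-x^\circ\|^2+f(x).
\end{equation}
Such an instance is normalized. For $k=3$ it also satisfies (R) with the constants stated in the theorem. The conditions on $\ell$ are immediate on $\BB\times[-1,1]$. We have $W_1(\D(x),\D(y))=|f(x)-f(y)|\le\|x-y\|/8$, and mixture dominance is the convexity of $f$.

\begin{lemma}\label{lem:two}
Consider two binary environments with the same $\ell$ and $h$, response functions bounded by $1/2$, and minimizers $x^*$ and $x^{*\prime}$. Suppose that $|\mu_t-\mu_t'|\le1/(2\sqrt N)$ for all $t\le T$ and all decision sequences. Then every algorithm has mean squared error at least $\|x^*-x^{*\prime}\|^2/8$ in one of the two environments.
\end{lemma}

\begin{proof}
This is Le Cam's argument. Bounding the Kullback--Leibler divergence by the chi-square divergence gives
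\[
\mathrm{KL}\big(\Rad(\mu_t)\,\|\,\Rad(\mu_t')\big)\le\frac{(\mu_t-\mu'_t)^2}{1-(\mu_t')^2}\le\frac1{3N}.
\]
By the chain rule, the divergence between the two transcript laws is at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Now integrate
\[
\|\hat x-x^*\|^2+\|\hat x-x^{*\prime}\|^2\ge\tfrac12\|x^*-x^{*\prime}\|^2
\]
against the minimum of the two laws. The two errors sum to at least $\|x^*-x^{*\prime}\|^2/4$.
\end{proof}

For an unknown rate and $\tau\ge2$, we will compare the pairs $(\lambda,f)=(1-1/\tau,f)$ and $(\lambda',f')=(1-2/\tau,f/2)$. Both rates lie in $[0,\bar\lambda]$. Since $|\lambda^j-(\lambda')^j|\le j/\tau$, formula \eqref{eq:mean} gives
\begin{equation}\label{eq:confound}
|\mu_t-\mu_t'|\le\frac1\tau\sum_{j=0}^{t-1}\frac j\tau\,\sup|f|\le\frac{T^2}{2\tau^2}\sup|f|.
\end{equation}

\subsection{Zero Order Oracle, Known Rate}\label{app:known}

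Let $\lambda=\bar\lambda$ and $\delta=\min\{1,\psi_0\}^{1/k}$. We show that the minimax error is $\gtrsim\delta^{2k-2}$.

\paragraph{The family.}
Fix a smooth function $\eta:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\phi(x)=\eta(\|x\|^2)x$, so that $\|\phi\|\le1$. On $\BB$, the first two derivatives of $\|x\|^2$ have operator norm at most $2$, and the higher ones vanish. By the chain and product rules, there is $B\ge1$ depending only on $k$ that bounds the operator norms of the derivatives of $\la v,\phi\ra$ of orders $1,\dots,J+1$, for every unit vector $v$. The $J$-th derivative is then $(k-J)$-H\"older with constant $2B$, because $\min\{2B,Bt\}\le2Bt^{k-J}$.

Let $a=\delta^{k-1}/(16B)$. For $\|\theta\|\le a$, define
\[
f_\theta(x)=\tfrac1{32}\|x\|^2-\la\theta,\delta\phi(x/\delta)\ra.
\]
The value, gradient and Hessian of the second term are bounded by $a\delta$, $aB$ and $aB/\delta$ respectively. Each of these is at most $1/16$. Its $J$-th derivative has H\"older constant at most $2aB\delta^{1-k}=1/8$. The first term has Hessian $I/16$. It follows that $f_\theta$ is admissible.

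Use \eqref{eq:loss} with $x^\circ=0$. On the ball of radius $\delta/2$ the risk equals $\frac{17}{32}\|x\|^2-\la\theta,x\ra$. Since $\|\theta\|\le\delta/16$, the minimizer is $x^*=\frac{16}{17}\theta$. It suffices to bound the error of $\hat\theta=\frac{17}{16}\hat x$ as an estimate of $\theta$.

By \eqref{eq:mean}, $\mu_t=o_t-\la\theta,S_t\ra$, where $o_t$ and $S_t$ are functions of the decisions alone, and
\[
S_0=0,\qquad S_t=\bar\lambda S_{t-1}+\tau^{-1}\delta\,\phi(x_t/\delta).
\]
In particular $\|S_t\|\le\delta$ and $\|S_t-S_{t-1}\|\le2\delta/\tau$.

\paragraph{A poorly explored subspace.}
Let $l=\lceil2T/d\rceil$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of $\{S_{jl}:1\le j\le T/l\}$. Then $\Pi$ is a function of the transcript, and $\tr\Pi\ge d/2$. For $t\le T$, the time $t'=l\lfloor t/l\rfloor$ satisfies $\Pi S_{t'}=0$ and $t-t'\le l-1<2T/d$. Hence
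\begin{equation}\label{eq:thin}
\|\Pi S_t\|\le\delta\min\Big\{1,\frac{4T}{d\tau}\Big\}\le\frac{5\delta}{1+d\tau/T}=\frac{5\delta d}{\sqrt N\,\psi_0}.
\end{equation}

\paragraph{The posterior.}
Draw the coordinates of $\theta$ independently from the density proportional to $\cos^2(c\theta_i)$ on $[-a/\sqrt d,a/\sqrt d]$, where $c=\pi\sqrt d/(2a)$. Then $\|\theta\|\le a$. Given the transcript, the posterior density on this cube is
\[
F(\theta)\ \propto\ \prod_{i=1}^d\cos^2(c\theta_i)\prod_{t\in\mathcal O}\big(1+z_t(o_t-\la\theta,S_t\ra)\big).
\]
The function $F$ is smooth, and both $F$ and $\nabla F$ vanish on the boundary of the cube. In the interior, $V=-\log F$ satisfies
\[
\nabla^2V=\mathrm{diag}\big(2c^2\sec^2(c\theta_i)\big)+\sum_{t\in\mathcal O}\frac{S_tS_t^\top}{(1+z_t\mu_t)^2}.
\]
Under the prior, $\E\sec^2(c\theta_i)=2$. Also $|\mu_t|\le1/8$, so $(1+z_t\mu_t)^{-2}\le2$. Take the expectation over both $\theta$ and the transcript, and use $\Pi\preceq I$, $|\mathcal O|\le N$ and \eqref{eq:thin}. This gives
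\begin{equation}\label{eq:info}
\E\tr(\Pi\nabla^2V)\le4c^2d+2\,\E\sum_{t\in\mathcal O}\|\Pi S_t\|^2\le d^2\Big(\frac{\pi^2}{a^2}+\frac{50\delta^2}{\psi_0^2}\Big).
\end{equation}

\paragraph{Integration by parts.}
Fix the transcript, so that $\Pi$ and $\hat\theta$ are constant. Since $F\nabla V=-\nabla F$ and $F$ vanishes on the boundary,
\[
\int\la\theta-\hat\theta,\Pi\nabla V\ra\,F\,d\theta=\tr\Pi.
\]
Since $\nabla F$ vanishes on the boundary, the matrix $\nabla^2F=(\nabla V\nabla V^\top-\nabla^2V)F$ integrates to zero. Thus
\[
\int\|\Pi\nabla V\|^2F\,d\theta=\int\tr(\Pi\nabla^2V)\,F\,d\theta.
\]
All these integrands are bounded. Averaging both identities over transcripts and applying Cauchy--Schwarz, we get
\[
d^2/4\le(\E\tr\Pi)^2\le\E\|\theta-\hat\theta\|^2\cdot\E\tr(\Pi\nabla^2V).
\]
Insert \eqref{eq:info}, $a=\delta^{k-1}/(16B)$ and $\psi_0\ge\delta^k$. The result is
\[
\E\|\theta-\hat\theta\|^2\ge\frac{\delta^{2k-2}}{4(256\pi^2B^2+50)}.
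\]
The worst case over $\theta$ is at least this average, so $\mathfrak R_0^{\rm zo}\gtrsim\min\{1,\psi_0\}^{2-2/k}$.

\subsection{Zero Order Oracle, Unknown Rate}

Put $U=\tau^2/(T^2\sqrt N)$, so that $\psi_1=\psi_0+U$. The bound of Appendix~\ref{app:known} still applies. If $\tau<2$, then $\psi_1\le5\psi_0$ and we are done. For $\tau\ge2$ it remains to prove a lower bound of order $\delta^{2k-2}$, where now $\delta=\min\{1,U\}^{1/k}$.

We need a convex response that is uniformly of size $\delta^k$ but has slope of order $\delta^{k-1}$ at the optimum. This is possible near the boundary. Use \eqref{eq:loss} with $x^\circ=\ee$ and
\[
f(x)=c\,\big(\la\ee,x\ra-1+\delta\big)_+^k,\qquad c=\frac1{8k^{J+1}}.
\]
On $\BB$, this function is convex, $0\le f\le c\delta^k$, and $\|\nabla f\|\le ck$. Its gradient is $ck^2$-Lipschitz, and $\nabla^Jf$ has H\"older constant at most $ck^J$. So $f$ and $f/2$ are admissible. Since $\sup|f|\le U$, inequality \eqref{eq:confound} shows that the pairs $(1-1/\tau,f)$ and $(1-2/\tau,f/2)$ satisfy the hypothesis of Lemma~\ref{lem:two}.

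Let $\LL$ and $\LL'$ be their risks. The gradient of $\LL$ vanishes at $x^*=(1-y)\ee$, where $y\in(0,\delta)$ solves $y=ck(\delta-y)^{k-1}$. This equation gives $y\le\delta/8$, and hence $y\ge ck(7\delta/8)^{k-1}$. In the same way, the minimizer $x^{*\prime}$ of $\LL'$ is a zero of $\nabla\LL'$. Now $\nabla\LL'(x^*)=-y\ee/2$ and $\nabla\LL'$ is $2$-Lipschitz, so
\[
\|x^*-x^{*\prime}\|\ge y/4\gtrsim\delta^{k-1}.
\]
Lemma~\ref{lem:two} gives the required bound. Taking the larger of the two lower bounds yields $\mathfrak R_1^{\rm zo}\gtrsim\min\{1,\psi_1\}^{2-2/k}$.

\subsection{First Order Oracle}

Take $\ell(x,z)=\frac12\|x\|^2-z\la\ee,x\ra$ and a constant response $f\equiv\theta\in[0,1/4]$. This is a location family with $A=0$. The feedback is $h(x,z)=x-z\ee$, and the minimizer is $\theta\ee$. The instance is normalized and satisfies (R) with the stated constants.

For a known rate, compare $\theta=\frac14\min\{1,\varphi_0\}$ with $\theta'=0$. By \eqref{eq:mean},
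\[
|\mu_t-\mu_t'|=(1-\bar\lambda^t)\theta\le\theta\min\{1,T/\tau\}\le\frac{2\theta}{1+\tau/T}\le\frac1{2\sqrt N}.
\]
Lemma~\ref{lem:two} gives $\mathfrak R_1^{\rm fo}\ge\mathfrak R_0^{\rm fo}\ge\min\{1,\varphi_0\}^2/128$.

For an unknown rate this suffices when $\tau<2$, since then $\varphi_1\le3\varphi_0$. When $\tau\ge2$, compare $(1-1/\tau,\theta)$ with $(1-2/\tau,\theta/2)$ for $\theta=\frac14\min\{1,U\}$. Inequality \eqref{eq:confound} and Lemma~\ref{lem:two} give $\mathfrak R_1^{\rm fo}\ge\min\{1,U\}^2/512$. Since $\varphi_1\le2\varphi_0+2U$, the two bounds together give $\mathfrak R_1^{\rm fo}\gtrsim\min\{1,\varphi_1\}^2$.\qed

\end{document}
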